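# Limits on estimating the total signal of high valued observations under correlation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y\sim N(\mu,\Sigma)$, where $\Sigma=(\rho_{ij})$ is an arbitrary $n\times n$ correlation matrix, and let $S_C=\sum\mu_i\mathbb I(Y_i>C)$. When the variance of the means is bounded by a sufficiently large constant, we find the minimax squared error for estimating $S_C$, for every $\Sigma$, up to a factor of order $\sqrt{\log n}$. It is $n^2/\mathbf 1^T(I+\Sigma)^{-1}\mathbf 1$ for i.i.d. means and known $\Sigma$. It is $\sum(\rho_{ij}+\rho_{ij}^2)$ for i.i.d. means and $\Sigma$ known up to relabelling. It is $\max_{s\in\{\pm1\}^n}s^T\Sigma s$ for fixed means and known $\Sigma$. These can differ by powers of $n$.

We then take $C=(2\alpha\log n)^{1/2}$ and i.i.d. means that are nonzero with probability at most $n^{-\beta}$, $0<\beta\le\alpha<1$, under moment and tail conditions. Put $m=n(1-\Phi(C))$. Up to logarithms, the best error in the worst case over $\Sigma$ is $\sqrt m+mn^{-\beta}$ if $\Sigma$ is known. If $\Sigma$ is unknown it is $m$, which the uncorrected sum of the selected observations already attains.

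**Keywords:** Correlated errors; Empirical Bayes; Minimax lower bound; Selection bias; Sparse vector.

---

## 1 Introduction

A correction for regression to the mean is usually computed from the marginal law of the errors. Under dependence, the errors in the sample at hand need not resemble that law. One must then ask which part of the discrepancy can be learned from the data, and which part cannot be told apart from signal.

We study this question for

$$S_C=\sum_{i=1}^n\mu_i\mathbb I(Y_i>C),\qquad Y=\mu+Z,\quad Z\sim N(0,\Sigma).\tag{1.1}$$

Here $\Sigma=(\rho_{ij})$ has unit diagonal and may be singular, and $Z$ is independent of $\mu$. Sums of this kind are treated in Robbins and Zhang (1988) and Zhang (2005). Greenshtein, Park and Ritov (2008), henceforth GPR, take $\Sigma=I$, sparse i.i.d. means and a large $C$. They give an estimator with error $O_p(C[n\varphi(C)]^{3/5})$, where $\varphi$ is the standard normal density, and remark that independence may be weakened. We determine how far. The answer depends on what is known about $\Sigma$ and on whether the means are random.

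Fix $\tau$, and consider three minimax values of $E(\hat S-S_C)^2$.

- In $\mathcal R_1(\Sigma)$ the $\mu_i$ are i.i.d. from an unknown $G$ of variance at most $\tau^2$, and $\hat S$ may use $\Sigma$.
- In $\mathcal R_2(\Sigma)$ the model is the same, but $\hat S$ must be symmetric in $Y_1,\dots,Y_n$, as the estimator of GPR is. By Jensen's inequality, this is also the minimax risk when $\Sigma$ is known only up to relabelling of the coordinates.
- In $\mathcal R_3(\Sigma)$ the means are fixed, with $n^{-1}\sum(\mu_i-\bar\mu)^2\le\tau^2$, and $\hat S$ may use $\Sigma$.

These classes are translation invariant, so the risks do not depend on $C$. Put $n_\Sigma=\mathbf 1^T(I+\Sigma)^{-1}\mathbf 1$ and

$$V_1=\frac{n^2}{n_\Sigma},\qquad V_2=\sum_{i,j}(\rho_{ij}+\rho_{ij}^2),\qquad V_3=\max_{s\in\{\pm1\}^n}s^T\Sigma s.\tag{1.2}$$

We show that, for $\tau$ above an absolute constant and for every $\Sigma$,

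$$c^{-1}V_j\le\mathcal R_j(\Sigma)\le c\,\tau^2V_j\sqrt{\log n},\qquad j=1,2,3.\tag{1.3}$$

The logarithm can be dropped when $V_j\ge n\sqrt{\log n}$, provided, for $j=2,3$, that the off-diagonal correlations stay away from $\pm1$.

For example, let $n$ be even and $\rho_{ij}=(-1)^{i-j}n^{-1/4}$ for $i\ne j$. Then $V_1,V_2,V_3$ have orders $n$, $n^{3/2}$ and $n^{7/4}$. Thus the empirical Bayes and compound formulations have different polynomial rates under dependence. In the former, every function of the empirical distribution may lose a power of $n$.

For independent observations, Chen, Lei, Sudijono, Sun and Xie (2025) combine Stein's identity with a sinc kernel. Under a second moment bound they estimate $ES_C$ with squared error of order $n\sqrt{\log n}$, and they show that this order is optimal. Our upper bounds build on that combination. For dependent observations, Tan, Simon and Witten (2014) propose bootstrap corrections of selection bias. Han and Zhang (2026) obtain rates for estimating the marginal density in terms of the effective sample size $n/\|\Sigma\|$, with a corresponding minimax lower bound. The bounds (1.3) hold for each matrix separately, and show that $\|\Sigma\|$ does not determine the difficulty of our problem.

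The role of the mean and the mean square of the correlations in the variance of additive statistics is familiar from Efron (2010) and Azriel and Schwartzman (2015). Sun and Stephens (2018) study how correlated noise distorts the estimation of $G$. Our lower bound for $\mathcal R_2$ shows that no symmetric estimator escapes this variance. Known correlations are used to improve testing procedures by Hall and Jin (2010) and Fan, Han and Gu (2012).

Section 2 constructs the estimators, and Section 3 proves the lower bounds in (1.3). Section 4 treats the sparse, high threshold setting of GPR.

## 2 Estimation

Throughout, $n\ge3$, $L=\log n$ and $\bar\Phi=1-\Phi$. We write $u_i=\mathbb I(Y_i>C)$ and $N_C=\sum u_i$. The letter $c$ denotes positive absolute constants. For a matrix, $\|\cdot\|$ is the operator norm, and for a signed measure it is the total variation norm. The Fourier transform is $\mathcal Fk(t)=\int e^{itx}k(x)dx$.

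Let $\Omega=12\sqrt L$ and define

$$k(x)=\frac{1}{2\Phi(\Omega)-1}\,\frac{\sin\Omega x}{\pi x}\,e^{-x^2/2},\qquad g(x)=\int_{-\infty}^xk,\qquad r(x)=\mathbb I(x>0)-g(x).$$

Then $\mathcal Fk(t)=[\Phi(t+\Omega)-\Phi(t-\Omega)]/(2\Phi(\Omega)-1)\in[0,1]$, and

$$\int k(x)^2e^{|x|}dx\le c\sqrt L,\qquad |r(x)|\le ce^{-x^2/2},\qquad \int|\mathcal Fr(t)|e^{-t^2/16}dt\le cn^{-2}.\tag{2.4}$$

The first bound follows from $\int x^{-2}\sin^2\Omega x\,dx=\pi\Omega$. The second follows from the second mean value theorem, applied to $\int_{|x|}^\infty k$. For the third, note that

$$|\mathcal Fr(t)|=|1-\mathcal Fk(t)|/|t|\le\sup_{|s|\le|t|}|(\mathcal Fk)'(s)|.$$

This is bounded, and is at most $ce^{-\Omega^2/8}$ for $|t|\le\Omega/2$. So the integral is at most $ce^{-\Omega^2/64}$.

### 2.1 An estimator that uses $\Sigma$

We subtract from each selected $Y_i$ a linear prediction of its error, based on the other observations. Stein's correction is then applied to the error that remains. Let

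$$P=(I+\Sigma)^{-1},\quad Q=I-P,\quad q_i=Q_{ii},\quad D=\operatorname{diag}(P),\quad B=D^{-1}P,\quad K=D^{-1}Q.$$

The Cauchy–Schwarz inequality gives $P_{ii}\ge1/2$, and $Q\succeq\Sigma/(n+1)$. Hence $0<q_i\le1/2$. Since $PQ\preceq I/4$ and $PQ\preceq Q$, the remaining error $\xi=BZ$ satisfies

$$\operatorname{cov}(\xi,Z)=K,\qquad\operatorname{cov}(\xi)=D^{-1}PQD^{-1}\preceq I,\qquad\operatorname{var}(\xi_i)\le4q_i.\tag{2.5}$$

Choose $\ell\ge1$, and give observation $i$ the bandwidth $h_i=\sqrt{q_i}/\ell$. With $x_i=(Y_i-C)/h_i$, write $k_i=k(x_i)/h_i$, $g_i=g(x_i)$ and $r_i=r(x_i)$. Define

$$\hat S(\theta)=\theta N_C+u^TB(Y-\theta\mathbf 1)-\sum_iK_{ii}k_i.\tag{2.6}$$

For $\Sigma=I$ this is the estimator of GPR with a different kernel.

**Theorem 1:** Let the $\mu_i$ be i.i.d. with mean $\theta$ and variance at most $\tau^2$. Put $p=\max\{\Pr(Y_1>C),e^{-\ell^2/2},1/n\}$. For every correlation matrix $\Sigma$,

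$$E(\hat S(\theta)-S_C)^2\le c\,np\,(\tau^2+\ell^2\sqrt L).$$

**Proof:** We first bound the density $f$ of $Y_1$ near $C$. If $|a|\le\ell$, then $\varphi(a+x)\le\varphi(a)e^{\ell|x|}\le(1+\ell)\bar\Phi(a)e^{\ell|x|}$. If $|a|>\ell$, concavity of $\log\varphi$ gives $\varphi(a+x)\le\varphi(\ell)e^{\ell|x|}$. Averaging over $a=C-\mu_1$ gives $f(C+x)\le c\ell pe^{\ell|x|}$. As $\ell h_i\le1$, (2.4) yields

$$q_iEk_i^2\le c\ell^2p\sqrt L,\qquad Er_i^2\le cp,\qquad Eg_i^2\le cp.\tag{2.7}$$

Let $A=B-I$ and $\tilde\mu=\mu-\theta\mathbf 1$. Then $\hat S(\theta)-S_C=T_1+T_2+T_3$, where

$$T_1=u^TA\tilde\mu,\qquad T_2=\sum(\xi_ig_i-K_{ii}k_i),\qquad T_3=\sum\xi_ir_i.$$

*The term $T_1$.* The matrix $A$ has zero diagonal and $\|A\|\le3$. Condition on $Z$, so that the pairs $(u_i,\tilde\mu_i)$ are independent, and let $\bar u=E(u\mid Z)$. The second moment of $\bar u^TA\tilde\mu$ is at most $9\tau^2\sum\bar u_i$. In $(u-\bar u)^TA\tilde\mu$, the terms belonging to different unordered pairs $\{i,j\}$ are orthogonal. Its second moment is therefore at most $2\tau^2\sum_{i,j}A_{ij}^2\bar u_i\le18\tau^2\sum\bar u_i$. Hence $ET_1^2\le c\tau^2np$.

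*The term $T_2$.* We use the second order Stein identity; see Bellec and Zhang (2021). If $X\sim N(0,I)$ and $F$ is a smooth bounded vector field with bounded derivative, then

$$E(X^TF-\operatorname{div}F)^2=E|F|^2+E\operatorname{tr}[(\nabla F)^2].$$

Apply it given $\mu$, with $Z=\Sigma^{1/2}X$ and $F=\Sigma^{1/2}B^T(g_1,\dots,g_n)^T$. By (2.5),

$$ET_2^2\le\sum_iEg_i^2+\sum_{i,j}K_{ij}K_{ji}Ek_ik_j.$$

Here $0\le K_{ij}K_{ji}\le4Q_{ij}^2$ and $\sum_jQ_{ij}^2\le q_i$. The last sum is thus at most $4\sum q_iEk_i^2$, and (2.7) gives $ET_2^2\le cnp\ell^2\sqrt L$.

*The term $T_3$.* Call $j$ a neighbor of $i$ if $1-\rho_{ij}^2\le q_i/4$. We claim that the number $M_i$ of neighbors, including $i$ itself, is at most $2/q_i$.

Let $e\sim N(0,I)$ be independent of $Z$. Since $Q=\operatorname{cov}(Z\mid Z+e)$, every predictor of $Z_i$ from $Z+e$ has mean squared error at least $q_i$. For a neighbor $j$ and $s_j=\operatorname{sign}\rho_{ij}$, we have $E(Z_i-s_jZ_j)^2=2(1-|\rho_{ij}|)\le q_i/2$. The average of $s_j(Z_j+e_j)$ over the neighbors therefore has mean squared error at most $q_i/2+1/M_i$. The claim follows.

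Next, $E(\xi_i^2\mid Z_i)\le4q_i(1+Z_i^2)$. Splitting at $|Z_i|=2\ell$ and using (2.7), we get $E\xi_i^2r_i^2\le cq_i\ell^2p$. So the pairs of mutual neighbors contribute at most $\sum M_iE\xi_i^2r_i^2\le cnp\ell^2$ to $ET_3^2$.

For any other pair we may suppose that $v=1-\rho_{ij}^2>q_i/4\ge h_i^2/4$. Given $Z_j$, the vector $(\xi_i,\xi_j,Z_i)$ is normal, and $Z_i$ has variance $v$. The other two coordinates have means bounded by $|Z_j|$ and variances bounded by one. Differentiating the normal characteristic function gives

$$|E(\xi_i\xi_je^{isZ_i}\mid Z_j)|\le[1+(|Z_j|+|s|\sqrt v)^2]e^{-s^2v/2}\le c(1+Z_j^2)e^{-s^2h_i^2/16}.$$

Put $s=t/h_i$ and apply Parseval's formula to $r$, given $\mu$ and $Z_j$. By (2.4), $|E\xi_i\xi_jr_ir_j|\le cn^{-2}$. These pairs contribute at most $c\le cnp$. □

Thus, when the single number $\theta$ is known, one bound serves all correlation matrices. To replace $\theta$ by an estimate, note that $|B\mathbf 1|^2\le4\cdot\mathbf 1^TP^2\mathbf 1\le4n_\Sigma$. Hence

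$$|\hat S(\hat\theta)-\hat S(\theta)|\le|\hat\theta-\theta|\,\big(N_C+2\sqrt{N_Cn_\Sigma}\big).\tag{2.8}$$

For $\tau\ge1$, the estimate $\hat\theta_1=\mathbf 1^TPY/n_\Sigma$ is unbiased and has variance at most $\tau^2/n_\Sigma$.

### 2.2 Upper bounds for the three risks

For $\mathcal R_2$ and $\mathcal R_3$ we use a symmetric estimator that ignores $\Sigma$,

$$\tilde S=\sum_i[Y_iu_i-k(Y_i-C)].$$

We need the positive semidefinite Grothendieck inequality (Rietz, 1974; Nesterov, 1998). For every positive semidefinite matrix $M$,

$$\sum_{i,j}\rho_{ij}M_{ij}\le\frac\pi2V_3\max_iM_{ii}.\tag{2.9}$$

Taking $M=\Sigma$, and using $n^2\le n_\Sigma\mathbf 1^T(I+\Sigma)\mathbf 1$, we obtain $n\le V_1\le V_2\le3V_3$.

**Theorem 2:** For $\tau\ge1$ and every $\Sigma$,

$$\mathcal R_1\le c(\tau^2V_1+n\sqrt L),\qquad\mathcal R_2\le cV_2\sqrt L,\qquad\mathcal R_3\le cV_3\sqrt L.$$

If $|\rho_{ij}|\le\bar\rho<1$ whenever $i\ne j$, then also $\mathcal R_j\le c\{V_j/(1-\bar\rho)+n\sqrt L\}$ for $j=2,3$.

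**Proof:** For $\mathcal R_1$, use $\hat S(\hat\theta_1)$ with $\ell=1$. Theorem 1 and (2.8) give the bound, since $N_C\le n$ and $n_\Sigma\le n$.

Next, $\tilde S-S_C=\sum X(\mu_i,Z_i)$, where $X(a,z)=z\mathbb I(a+z>C)-k(a+z-C)$. Let $b_d(a)$ be the coefficients of $X(a,\cdot)$ in the orthonormal Hermite basis. By (2.4),

$$|b_0(a)|\le\int|1-\mathcal Fk(t)|e^{-t^2/2}dt\le cn^{-2},\qquad\sum_db_d(a)^2\le c\sqrt L.$$

Mehler's formula gives

$$E[(\tilde S-S_C)^2\mid\mu]=\sum_{d\ge0}\sum_{i,j}\rho_{ij}^d\,b_d(\mu_i)b_d(\mu_j).\tag{2.10}$$

The term $d=0$ is at most $c$. The rest is $\sum\rho_{ij}M_{ij}$, where $M$ is positive semidefinite by the Schur product theorem and $M_{ii}\le c\sqrt L$. Now (2.9) bounds $\mathcal R_3$.

For i.i.d. means, put $W_d=\sum_{i,j}\rho_{ij}^d$. The expectation of the $d$th term of (2.10) is $W_d[Eb_d(\mu_1)]^2+n\operatorname{var}b_d(\mu_1)$. Since $0\le W_d\le V_2$ for $d\ge1$, this bounds $\mathcal R_2$.

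For the last statement we may take $\bar\rho\ge1/2$. The sum $\sum\bar\rho^db_d(a)^2$ is the second moment of $E[X(a,\sqrt{\bar\rho}\,\zeta+\sqrt{1-\bar\rho}\,\zeta')\mid\zeta]$, for independent standard normals $\zeta,\zeta'$. As $|\mathcal Fk|\le1$, it is at most $4/(1-\bar\rho)$. So the terms of (2.10) with $d\ge2$ total at most $c\{n\sqrt L+W_2/(1-\bar\rho)\}$. The same bound at $\bar\rho=1/2$ shows that $|b_1|\le4$. Hence the term $d=1$ is at most $16V_3$, and for i.i.d. means its expectation is at most $16(W_1+n)$. □

## 3 Lower bounds for a given correlation matrix

The bound for $\mathcal R_2$ comes from an exchange of roles. We build $G$ from an independent copy of the error vector. A symmetric estimator then cannot tell which copy is the signal.

We use the following result of Han and Niles-Weed (2024, Section 1.2). Let $P_1,\dots,P_n$ be distributions with average $\bar P$. Let $\mathbb P$ be the law of independent draws from them, listed in uniformly random order. Let $1=\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of the matrix $(n^{-1}\int dP_idP_j/d\bar P)_{ij}$. Then

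$$1+\chi^2(\mathbb P\,\|\,\bar P^n)\le\prod_{i\ge2}(1-\lambda_i)^{-1}.$$

Put $\iota=n^{-1}\sum\chi^2(P_i\|\bar P)=\sum_{i\ge2}\lambda_i$. The product is at most $(1-\iota)^{-1}$ when $\iota<1$. Considering $\iota\le1/2$ and $\iota>1/2$ separately, we get

$$d_{TV}(\mathbb P,\bar P^n)\le\sqrt{2\iota}.\tag{3.11}$$

**Theorem 3:** There are absolute constants $\tau_0$ and $c$ such that, for $\tau\ge\tau_0$ and every $\Sigma$, we have $\mathcal R_j(\Sigma)\ge V_j/c$ for $j=1,2,3$.

**Proof:** Take $C=0$.

*The risk $\mathcal R_1$.* Let $G=N(\theta,1)$ with $\theta\sim N(0,1)$. Given $(Y,\theta)$, the vector $\mu$ has mean $PY+\theta Q\mathbf 1$ and covariance $Q$. The posterior variance of $\theta$ is $1/(1+n_\Sigma)$. So the Bayes risk is

$$Eu^TQu+\frac{E(u^TQ\mathbf 1)^2}{1+n_\Sigma}.$$

We have $Eu^TQ\mathbf 1=(n-n_\Sigma)/2$ and $n_\Sigma\ge n/(n+1)\ge1/2$. If $n_\Sigma\le n/2$, the second term is therefore at least $V_1/48$.

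Otherwise $V_1\le2n$, and we use the first term. Marginally $Y_i\sim N(0,3)$, so $u-(6\pi)^{-1/2}Z$ is uncorrelated with $Z$. Hence $\operatorname{cov}(u)\succeq\Sigma/(6\pi)$, and

$$Eu^TQu\ge\frac{\operatorname{tr}(Q\Sigma)}{6\pi}=\frac{n-\sum q_i}{6\pi}\ge\frac n{12\pi}.$$

*The risk $\mathcal R_2$.* Let $Z'$ be an independent copy of $Z$, and let $\sigma\ge4$ be a constant to be chosen. Take the random prior

$$G=n^{-1}\sum_jN(Z'_j,\sigma^2).$$

For a symmetric estimator we may replace $Y$ by a random permutation $Y^*$ of it. Given $(Z,Z')$, apply (3.11) with $P_i=G(\cdot-Z_i)$. The average $\bar P=n^{-2}\sum_{i,j}N(Z_i+Z_j',\sigma^2)$ is unchanged when $Z$ and $Z'$ are exchanged. By convexity and the data processing inequality,

$$E\iota\le n^{-2}\sum_{i,j}E\big(e^{(Z_i-Z_j)^2/\sigma^2}-1\big)\le c\sigma^{-2}.$$

Consequently the laws of $(Z,Z',Y^*)$ and $(Z',Z,Y^*)$ are within $c/\sigma$ in total variation.

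Estimating $S_0$ is equivalent to estimating $U=\sum Z_iu_i=\sum Y_iu_i-S_0$. The conditional mean of $U$ is

$$\Psi(Z,Z')=n^{-1}\sum_{i,j}Z_i\Phi\big((Z_i+Z'_j)/\sigma\big),$$

and $E(U-\Psi(Z,Z'))^2\le n/4$. Expand $\Phi(x)=\frac12+\varphi(0)x+O(|x|^3)$. This gives $\Psi(Z,Z')-\Psi(Z',Z)=T+T'$, where

$$T=\frac12\sum(Z_i-Z_i')+\frac{\varphi(0)}\sigma\sum(Z_i^2-Z_i'^2),\qquad T'=n^{-1}\sum_{i,j}\omega(Z_i,Z'_j).$$

The function $\omega$ is antisymmetric, and $E\omega(Z_1,Z_1')^2\le c\sigma^{-6}$. Let $\omega_{de}$ be its Hermite coefficients, so that $\omega_{00}=0$. With $W_d$ as in the proof of Theorem 2,

$$ET^2=\frac{W_1}2+\frac{2W_2}{\pi\sigma^2}\ge\frac{V_2}{2\sigma^2},\qquad ET'^2=n^{-2}\sum_{d,e}\omega_{de}^2W_dW_e\le\frac{cV_2}{\sigma^6}.$$

The last step uses $W_dW_e\le n^2V_2$ for $(d,e)\ne(0,0)$.

A polynomial $T$ of degree two in normal variables satisfies $ET^4\le81(ET^2)^2$; see Janson (1997, Chapter 5). Put $\delta=\sqrt{V_2}/(8\sigma)$. The Paley–Zygmund and Chebyshev inequalities give

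$$\Pr(|T+T'|\ge2\delta)\ge1/324-c\sigma^{-4}.$$

On this event any $\hat U(Y^*)$ is at distance at least $\delta$ from $\Psi(Z,Z')$ or from $\Psi(Z',Z)$. The probabilities of these two outcomes differ by at most $c/\sigma$. Also, $\operatorname{var}(G)\le2\sigma^2$ except with probability at most $\sigma^{-2}$. For a sufficiently large absolute $\sigma$ we conclude that

$$\Pr\big(|\hat U-\Psi(Z,Z')|\ge\delta,\ \operatorname{var}(G)\le2\sigma^2\big)\ge10^{-3}.$$

Take $\tau_0=2\sigma$. Then $10^{-3}\delta^2\le2\mathcal R_2+n/2$. Since $\mathcal R_2\ge\mathcal R_1\ge n/c$, the bound follows.

*The risk $\mathcal R_3$.* Let $s$ attain $V_3$, and put $a=\Sigma s/\sqrt{V_3}$. Then $|a_i|\le1$ and $|a|_1\ge s^Ta=\sqrt{V_3}$. Changing the sign of $s$ if necessary, assume that $\sum a_i^+\ge|a|_1/2$.

Compare $\mu^0=4\operatorname{sign}(a)$ with $\mu^1=\mu^0+a$. Both belong to the class, as $\tau_0\ge5$. Their Mahalanobis distance is one, so the two laws of $Y$ are at total variation distance $2\Phi(1/2)-1<0.39$. At a given $Y$ the two values of $S_0$ differ by $a^Tu$.

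Under $\mu^0$, the nonnegative variable $\sum a_i^+-a^Tu$ has mean $\bar\Phi(4)|a|_1$. So $a^Tu\ge|a|_1/4$ with probability at least $0.99$. The minimum of the two laws gives this event mass at least $0.6$. Hence the two risks add up to at least $0.6V_3/32$. □

**Remark 1.** Suppose that $\Sigma$ is known only to lie in a family that is closed under relabelling. Since $\tilde S$ does not use $\Sigma$, Theorems 2 and 3 apply. For i.i.d. means and $\tau\ge\tau_0$, the minimax risk is the supremum of $V_2$ over the family, up to a factor of order $\sqrt L$.

## 4 Sparse means and a high threshold

Fix $0<\beta\le\alpha<1$. Let $C=(2\alpha L)^{1/2}$ and $m=n\bar\Phi(C)=n^{1-\alpha+o(1)}$. The means are i.i.d. from $G$, and $f=G*\varphi$. Let $\mathcal G$ be the class of $G$ satisfying

$$G(\{0\})\ge1-n^{-\beta},\qquad\int\mu^2dG\le1,\qquad\int_C^\infty f\le2\bar\Phi(C),\tag{4.12}$$

$$f(C)\le2\varphi(C),\qquad|f''(C)|\le2\varphi''(C).\tag{4.13}$$

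The conditions (4.13) are those of GPR. The last condition in (4.12) says that zero means account for about half or more of the expected number selected. Our upper bounds use only (4.12), and our lower bounds satisfy both sets of conditions. Direct substitution shows that, for large $n$,

$$G(\{0\})\ge1-\bar\Phi(C)\ \text{ and }\ \int\mu^2dG\le1\quad\text{imply}\quad G\in\mathcal G.\tag{4.14}$$

### 4.1 Hiding a change of the errors in the prior

We make two models nearly indistinguishable by matching their characteristic functions on a long interval, as in Cai and Jin (2010). Compound Poisson priors turn this into a linear problem.

Call a quantity *negligible* if it is bounded by a nonrandom sequence that is $O(n^{-A})$ for every $A$. For a finite measure $\nu$, let $\mathrm{CP}(\nu)$ be the law with characteristic function $\exp\int(e^{itx}-1)d\nu$. Under $\mathbb P_{\nu,H}$, let $\mu_i\sim\mathrm{CP}(\nu)$ and $Z_i\sim H$, all independent. Let $\mathcal M$ be a family of models $(G,\Sigma)$. A law for $(\nu,H)$ is *admissible* if the resulting mixture of the $\mathbb P_{\nu,H}$ is a mixture of models in $\mathcal M$.

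**Lemma 1:** Let $(\nu_0,H_0)$ and $(\nu_1,H_1)$ be jointly distributed, each with a law within $o(1)$ of an admissible law in total variation. Put $F_j=\mathrm{CP}(\nu_j)*H_j$, $\bar F_j=1-F_j$ and $\psi(x)=x\bar F_0(C-x)$. Let $\delta=\delta_n\ge1$. Suppose that, uniformly on an event of probability tending to one:

(i) each $\nu_j$ is a nonnegative measure on $[-L^2,L^2]$ of mass at most one, and each $H_j$ has second moment at most $n$ and has $N(0,1/L)$ as a convolution factor;

(ii) $\mathcal FF_0-\mathcal FF_1$ is negligible on $|t|\le L^{3/2}$;

(iii) $n|\int\psi\,d(\nu_1-\nu_0)|\ge5\delta$;

(iv) $nE(\mu_1^2u_1)=o(\delta^2)$ under each $\mathbb P_{\nu_j,H_j}$.

Then $\inf_{\hat S}\sup_{\mathcal M}\Pr(|\hat S-S_C|\ge\delta)\ge1/2-o(1)$.

**Proof:** Work on the stated event. Since $|\mathcal FF_j(t)|\le e^{-t^2/(2L)}$, (ii) and Fourier inversion show that the two densities differ negligibly. Their second moments are $O(n)$. So $d_{TV}(F_0,F_1)$ is negligible, and so is $d_{TV}(F_0^n,F_1^n)$.

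For $G=\mathrm{CP}(\nu)$, differentiating the characteristic function gives $xG(dx)=(x\nu(dx))*G$. The mean of $S_C$ under $\mathbb P_{\nu_j,H_j}$ is therefore

$$\eta_j=n\int x\bar F_j(C-x)\,\nu_j(dx).$$

By (iii), $|\eta_1-\eta_0|>4\delta$ for large $n$. Thus the two probabilities $\mathbb P_{\nu_j,H_j}(|\hat S-\eta_j|\ge2\delta)$ add up to at least $1-o(1)$. By (iv) and Chebyshev's inequality, so do the two probabilities of $|\hat S-S_C|\ge\delta$. Averaging over $(\nu_j,H_j)$ and using admissibility completes the proof. □

The measures $\nu_j$ will lie on a grid. Let $J=\lceil L\rceil$ and $h=L^{-2}$. For real $x$, let $x_0$ be a nearest point of $h\mathbb Z$ and put $y=(x-x_0)/h$. Define

$$\Pi_x=\sum_{|j|\le J}l_j(y)\,\delta_{x_0+jh},$$

where the $l_j$ are the Lagrange polynomials for the nodes $-J,\dots,J$. This signed measure has total mass one. Moreover $l_0(y)=\prod_{j=1}^J(1-y^2/j^2)\in[0,1]$, and for $j\ne0$,

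$$|l_j(y)|=\frac{|y|}{|y-j|}\,l_0(y)\,\frac{J!^2}{(J+j)!(J-j)!}\le2|y|\le1.\tag{4.15}$$

For large $n$ and smooth $\chi$, the interpolation remainder gives

$$\Big|\int\chi\,d\Pi_x-\chi(x)\Big|\le2|y|\,h^{2J+1}\sup_{|x'-x|\le1}|\chi^{(2J+1)}(x')|.\tag{4.16}$$

For $|x|\le L^2$, the factor multiplying $|y|$ is negligible in two cases. One is $\chi(x)=e^{itx}$ with $|t|\le L^{3/2}$. The other is $\chi=\psi$ under (i), because Fourier inversion gives $|\bar F_0^{(d)}|\le(dL)^{d/2}\le(2L)^d$ for $1\le d\le2J+1$.

### 4.2 Known correlation

Sparsity supplies a second estimate of $\theta=E\mu_1$, namely $\hat\theta_2=n^{-1}\sum Y_i\mathbb I(|Y_i|>2\sqrt L)$. Let $\hat\theta$ be the point of the interval $\hat\theta_1\pm\sqrt{L/n_\Sigma}$ nearest to $\hat\theta_2$. Use it in (2.6) with $\ell=\sqrt{2L}$. This estimator does not depend on $\beta$.

**Theorem 4:** Let $0<\beta\le\alpha<1$.

(a) Uniformly over $G\in\mathcal G$ and all correlation matrices,

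$$\hat S(\hat\theta)-S_C=O_p\Big(L^{3/4}\sqrt m+\sqrt L\,m\min\{n^{-\beta},n_\Sigma^{-1/2}\}\Big).$$

(b) There are correlation matrices $\Sigma_n$ such that, even with $\Sigma_n$ known,

$$\inf_{\hat S}\sup_{G\in\mathcal G}\Pr\Big(|\hat S-S_C|\ge L^{-5}(\sqrt m+mn^{-\beta})\Big)\ge\frac12-o(1).$$

**Proof:** (a) With probability tending to one, $\max|Z_i|\le2\sqrt L$. On that event

$$|Y_i\mathbb I(|Y_i|>2\sqrt L)-\mu_i|\le4\sqrt L\,\mathbb I(\mu_i\ne0).$$

So $\hat\theta_2-\theta=O_p(\sqrt Ln^{-\beta}+n^{-1/2})$. The interval contains $\theta$ with probability at least $1-1/L$, and then $|\hat\theta-\theta|\le\min\{|\hat\theta_2-\theta|,2\sqrt{L/n_\Sigma}\}$. Now apply Theorem 1 and (2.8), using $N_C=O_p(m)$ and $m/\sqrt n\le\sqrt m$.

(b) Suppose first that $\beta\ge(1-\alpha)/2$, so that $mn^{-\beta}\le\sqrt m$. Take $\Sigma_n=I$ and $G=(1-\bar\Phi(C))\delta_0+\bar\Phi(C)N(C,1)$, which is in $\mathcal G$ by (4.14). Given $Y$ and the set of nonzero means, $S_C$ is normal. Its variance is half the number of selected nonzero means, which is $(1+o_p(1))m/4$. The claim follows.

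Now suppose that $\beta<(1-\alpha)/2$. Let all the off-diagonal correlations equal $\rho=n^{-2\beta}$. Equicorrelation amounts to a random common shift of the errors; Kotekal and Gao (2023) study its effect on sparse estimation. Given a shift $U\sim N(0,\rho)$, the errors are i.i.d. $N(U,1-\rho)$. Put

$$a=n^{-\beta}L^{-4},\qquad\lambda=a\,\frac{d\Pi_x}{dx}\Big|_{x=0},$$

and take

$$\nu_0=\lambda^-,\quad H_0=N(U+a,1-\rho),\qquad\nu_1=\lambda^+,\quad H_1=N(U,1-\rho).$$

The measure $\lambda$ has total mass zero and support in $[-Jh,Jh]$. By (4.15), $\|\lambda\|\le8Ja/h=o(n^{-\beta})$. Under either prior, therefore,

$$Ee^{3C|\mu_1|}\le\exp\{\|\lambda\|(e^{3CJh}-1)\}=1+o(1).\tag{4.17}$$

For large $C$ we have the elementary inequalities

$$\varphi(C-x)\le\varphi(C)e^{C|x|},\quad|\varphi''(C-x)|\le(C^2+1)\varphi(C)e^{3C|x|},\quad\bar\Phi(C-x)\le\bar\Phi(C)e^{(C+1)|x|},$$

and $x^2\le e^{3C|x|}-1$. Together with (4.17), they show that both priors are in $\mathcal G$. Since $a/\sqrt\rho\to0$, the admissibility requirement of Lemma 1 holds.

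Work on the event $|U|\le1/L$, where (i) is clear. We have $\mathcal FF_1/\mathcal FF_0=\exp\{\mathcal F\lambda(t)-ita\}$. Divide (4.16) by $|x|$ and let $x\to0$. This proves (ii), and shows that $\int\psi\,d\lambda$ differs negligibly from

$$a\psi'(0)=a\bar F_0(C)\ge(1-o(1))\,a\bar\Phi(C).$$

So (iii) holds with $\delta=ma/10$. By (4.17) and the bound on $\bar\Phi(C-x)$, we have $nE\mu_1^2u_1=O(m)$. This is $o(\delta^2)$ because $\beta<(1-\alpha)/2$. Lemma 1 applies, and $\delta\ge L^{-5}(\sqrt m+mn^{-\beta})$ for large $n$. □

**Remark 2.** The rate of GPR is $m^{3/5+o(1)}$. In the range $\beta\le\alpha$, this rate can be guaranteed over $\mathcal G$ for every known $\Sigma$ if and only if $\beta\ge2(1-\alpha)/5$. The faster rate $m^{1/2+o(1)}$ can be guaranteed if and only if $\beta\ge(1-\alpha)/2$.

### 4.3 Unknown correlation

The uncorrected sum $\sum Y_iu_i$ has error at most $N_C\max|Z_i|=O_p(m\sqrt L)$, uniformly over $\mathcal G$ and all $\Sigma$. Without information on $\Sigma$, no correction can guarantee an improvement by more than a power of the logarithm.

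**Theorem 5:** Let $0<\beta\le\alpha<1$. With the infimum taken over all functions of $Y$,

$$\inf_{\hat S}\ \sup_{\Sigma,\ G\in\mathcal G}\Pr\big(|\hat S-S_C|\ge mL^{-7}\big)\ge\frac12-o(1).$$

The bound holds already for block correlation matrices with nonnegative entries.

**Proof:** We move one block of errors above the threshold and cancel the effect by changing $G$.

*The errors.* Let $M=\lceil L^6/\bar\Phi(C)\rceil$, and let $w_0,\dots,w_M$ be i.i.d. $N(0,1-1/L)$. Assign each index independently to block $0$ with probability $L/(L+1)$, and otherwise to a uniformly chosen block among $1,\dots,M$. Let $Z_i$ be the $w$ of its block plus an independent $N(0,1/L)$ variable. Given the assignment, $Z$ is normal with a block correlation matrix. Given $w$ instead, the $Z_i$ are i.i.d. from

$$H_w=\delta_{w_0}*\frac{\delta_0+L^{-1}\Xi_w}{1+L^{-1}}*N(0,1/L),\qquad\Xi_w=\frac1M\sum_{j=1}^M\delta_{w_j-w_0}.$$

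Choose $b$ uniformly from $1,\dots,M$. Obtain $w'$ from $w$ by redrawing $w_b$ from its law conditioned to exceed $C$. Put $\pi_C=\Pr(w_1>C)\ge\bar\Phi(C)/c$. The law of $w'$ has density $\#\{j\ge1:w_j>C\}/(M\pi_C)$ with respect to that of $w$. Their $\chi^2$ divergence is thus at most $1/(M\pi_C)\to0$.

We work on the event that all coordinates of $w$ and $w'$ are at most $2\sqrt L$ in absolute value. Its probability tends to one.

*The change in the prior.* Define

$$\Lambda=\sum_{d=1}^J\frac{(-1)^{d+1}}{dL^d}\big(\Xi_w^{*d}-\Xi_{w'}^{*d}\big),\qquad\lambda=\int\Pi_x\,\Lambda(dx).$$

Both measures have total mass zero. The series for the logarithm gives, uniformly in $t$,

$$\mathcal FH_w/\mathcal FH_{w'}=\exp\{\mathcal F\Lambda+O(L^{-J})\}.\tag{4.18}$$

Since $\|\Xi_w^{*d}-\Xi_{w'}^{*d}\|\le2d/M$, the $d$th term of $\Lambda$ has norm at most $2/(ML^d)$. It is supported on $|x|\le4d\sqrt L$. By (4.15), for large $n$, $\|\lambda\|\le12/M$ and $\lambda$ is supported on $\Gamma=h\mathbb Z\cap[-L^2,L^2]$.

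*The prior.* Independently of everything above, let $\nu_0$ put independent masses, uniform on $[0,L/M]$, at the points of $\Gamma$. Its total mass is at most $3L^5/M\le\bar\Phi(C)$. The second moment of $\mathrm{CP}(\nu_0)$ is then at most $2L^4\bar\Phi(C)$. By (4.14), the law of $(\nu_0,H_w)$ is admissible.

Put $\nu_1=\nu_0+\lambda$. Given $(w,w')$, this translates a uniform distribution on a cube. The laws of $\nu_1$ and $\nu_0$ are therefore within $\|\lambda\|M/L\le12/L$ in total variation. So the law of $(\nu_1,H_{w'})$ is within $o(1)$ of that of $(\nu_0,H_w)$. In particular, $\nu_1$ lies in the same cube with probability tending to one.

*Application of Lemma 1.* Take $H_0=H_w$, $H_1=H_{w'}$ and $\delta=mL^{-7}$. Condition (i) is clear, and (ii) follows from (4.16) and (4.18). Condition (iv) holds because $nE\mu_1^2\le2L^4m$.

For (iii), by (4.16), $\int\psi\,d\lambda$ differs negligibly from $\int\psi\,d\Lambda$. Since $|\psi(x)|\le|x|$,

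$$ML\int\psi\,d\Lambda=\psi(w_b-w_0)-\psi(w'_b-w_0)+O(L^{-1/2}).$$

The first term on the right is $O_p(1)$. For the second, note that under $F_0$ an observation has zero mean and lies in block $0$ with probability $1-o(1)$. Hence $\bar F_0(w_0)\ge1/2-o(1)$. As $w_b'>C$, we have, with probability tending to one,

$$\psi(w'_b-w_0)\ge(C-w_0)\bar F_0(w_0)\ge0.4\,C.$$

Therefore $n|\int\psi\,d\lambda|\ge nC/(3ML)\ge5\delta$ with probability tending to one. □

**Remark 3.** Unlike Theorem 3, the lower bounds of this section concern the worst case over $\Sigma$. We have not determined the sparse rate for each individual matrix, or the exact logarithmic factors.

## References

Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. *JASA* **110**, 1217–1228.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **49**, 1864–1903.

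Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **38**, 100–145.

Chen, J., Lei, L., Sudijono, T., Sun, L. and Xie, T. (2025). Compound selection decisions: an almost SURE approach. arXiv:2511.11862, version of June 2026.

Efron, B. (2010). Correlated z-values and the accuracy of large-scale statistical estimates. *JASA* **105**, 1042–1055.

Fan, J., Han, X. and Gu, W. (2012). Estimating false discovery proportion under arbitrary covariance dependence. *JASA* **107**, 1019–1035.

Greenshtein, E., Park, J. and Ritov, Y. (2008). Estimating the mean of high valued observations in high dimensions. *J. Stat. Theory Pract.* **2**, 408–418.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.* **38**, 1686–1732.

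Han, Q. and Zhang, C.-H. (2026). Empirical Bayes for correlated Gaussian sequence model. arXiv:2607.03596.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* **9**, 141–160.

Rietz, R. E. (1974). A proof of the Grothendieck inequality. *Israel J. Math.* **19**, 271–276.

Robbins, H. and Zhang, C.-H. (1988). Estimating a treatment effect under biased sampling. *Proc. Natl. Acad. Sci.* **85**, 3670–3672.

Sun, L. and Stephens, M. (2018). Solving the empirical Bayes normal means problem with correlated noise. arXiv:1812.07488.

Tan, K. M., Simon, N. and Witten, D. (2014). Selection bias correction and effect size estimation under dependence. arXiv:1405.4251.

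Zhang, C.-H. (2005). Estimation of sums of random variables: examples and information bounds. *Ann. Statist.* **33**, 2022–2041.
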